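\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intr}{\operatorname{int}}

\title{(Stochastic) Gradient Descent Attains the Scaling Law of Deep and Physics-Informed Kolmogorov--Arnold Networks for Generic Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theoretical argument for Kolmogorov--Arnold Networks (KANs) is a scaling law. If the target is a KAN with $C^s$ edge functions, then splines on $G$ cells approximate it with error $O(G^{-s})$, whatever the input dimension. We prove that gradient training attains this law. For fully connected KANs of any depth, under explicit conditions on the widths, and for an open dense set of targets, we show that gradient descent (GD) and stochastic gradient descent (SGD) on $N$ noisy samples reach mean squared test error $O(G^{-2s}+G\log N/N)$. The network has the same width as the target, and all layers are trained. A random initialization succeeds with a probability bounded below independently of $G$ and $N$. Restarted GD therefore attains the univariate minimax rate, up to a logarithm, with $O(N^2\log^2N)$ gradient evaluations. The constants depend on the target, but the exponents do not depend on the dimension. We prove the corresponding law for physics-informed KANs and fully nonlinear equations with a stable linearization. We also show that kernel methods and two-layer perceptrons suffer from the curse of dimensionality on every open set of such targets.
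\end{abstract}

\section{Introduction}
Kolmogorov \cite{kol} showed that every continuous function on $[0,1]^n$ has the form
\[
f(x)=\sum_{k=1}^{2n+1}\Phi_k\Big(\sum_{j=1}^n\phi_{jk}(x_j)\Big).
\]
Liu et al.\ \cite{kan} stacked such sums of univariate functions and represented each function by a trainable spline. Their case for the resulting Kolmogorov--Arnold Networks (KANs) rests on a scaling law. When the target is itself a KAN with $C^s$ edges, splines of degree $s-1$ on $G$ cells give error $O(G^{-s})$. For cubic splines this is $G^{-4}$ in every dimension.

Trained KANs approach this law in experiments \cite{kan}, and they are used to solve partial differential equations (PDEs) \cite{kinn}. The theorem in \cite{kan}, however, only asserts that good coefficients exist. Ni et al.\ \cite{ni} point out that its exponent is a property of the target class, and they distinguish what a network can represent from what training finds. The statistical theory has the same gap. The rate $N^{-2s/(2s+1)}$ is known, up to logarithms, for models of this kind \cite{hm,sh,lcl}, but for estimators that globally minimize a nonconvex loss. This leaves the question: \textit{does gradient training attain the scaling law?}

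Current convergence theory for KANs works in the neural tangent kernel (NTK) regime. Gao and Tan \cite{gt}, whose paper is our starting point, proved that gradient descent (GD) and stochastic gradient descent (SGD) drive the training loss of wide two-layer KANs to zero, for regression and for linear PDEs. They left open the structural advantage of KANs, the role of the basis, and nonlinear PDEs. Eshtehardian et al.\ \cite{eyk} analyzed first-layer training. Wang et al.\ \cite{w1,w2} obtained test error bounds at polylogarithmic width for classification with an NTK margin. These results concern two layers and do not give the scaling law. In fact, Theorem~\ref{thm:lower} below shows that no kernel method attains the associated sample complexity. Outside the KAN setting, Sirignano et al.\ \cite{ssc} proved global convergence of physics-informed training for a class of nonlinear PDEs.

We answer the question for generic targets. Our contributions are as follows.

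\noindent (i) For KANs of any depth and fixed width, GD reaches mean squared test error $O(G^{-2s}+G\log N/N)$ from a random initialization, with probability bounded below independently of $G$ and $N$ (Theorem~\ref{thm:gd}). Restarts give the minimax rate, up to a logarithm, in polynomial time (Corollary~\ref{cor}). Kernel methods and two-layer multi-layer perceptrons (MLPs) have dimension-dependent exponents on the same targets (Theorem~\ref{thm:lower}).

\noindent (ii) SGD reaches the same error with any batch size (Theorem~\ref{thm:sgd}).

\noindent (iii) Physics-informed KANs trained by GD or SGD reach mean squared residual $O(G^{-2(s-2)}+G\log N/N)$ for fully nonlinear second-order PDEs with a stable linearization (Theorem~\ref{thm:pde}).

The central step is to prove that generic deep KANs satisfy the tangential cone condition of Hanke, Neubauer and Scherzer \cite{hns} on a ball that does not shrink as the grid is refined. Deducing convergence from conditions of this type is a known technique in inverse problems \cite{hns,jzz,amh}, and our early stopping argument is close to \cite{vkr}. Our stability estimate is related to closed range theorems for sums of ridge functions \cite{boman}. The independence of high powers, which we also use, appears in the study of polynomial networks \cite{ktb}. Qualitative uniqueness theorems for KANs with one hidden layer are in \cite{fronzi,uniq}.

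\section{Preliminaries}
\subsection{Notation}
Let $\Omega$ be the closed unit ball of $\R^n$. Let $\mu$ be a probability measure on $\Omega$ whose density is bounded above and away from zero. We write $\|\cdot\|_\mu$ and $\|\cdot\|_2$ for the equivalent norms of $L^2(\mu)$ and $L^2(\Omega)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the architecture, the smoothness, $\mu$, the noise level, and the reference target. They never depend on $G$, $N$, the step size, or the iteration.

\subsection{Kolmogorov--Arnold Networks}
A KAN of depth $L\ge2$ has layers $V_0,\dots,V_L$ of sizes $n_0=n,n_1,\dots,n_L=1$. Each $j\in V_\ell$ is joined to each of its \emph{children} $k\in V_{\ell+1}$ by an edge $e=(j,k)$ carrying a function $\phi_e$. The \emph{first edge} of $k$ is the one from the first node of the preceding layer. For $\theta=(\phi_e)_e$, the node values are
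\[
u_j(x)=x_j\quad(j\in V_0),\qquad u_k(x)=\sum_j\phi_{jk}(u_j(x)),
\]
and $f_\theta$ is the value of the output node. Let $V$ be the set of non-output nodes. Define $w_k=1$ at the output and $w_j=\sum_k\phi'_{jk}(u_j)w_k$ for $j\in V$. The derivative of $f_\theta$ in the direction $h=(h_e)_e$ is
\[
J_\theta h=\sum_{j\in V}T_jh,\qquad T_jh=\sum_{k\text{ child of }j}w_k\,h_{jk}(u_j).
\]
We write $R_j=u_j(\Omega)$ for the range of $u_j$, and $d_j(t)$ for the distance from $t$ to the endpoints of $R_j$. The density of the image of Lebesgue measure on $\Omega$ under $u_j$ is denoted by $\rho_j$.

The substitution
\begin{equation}\label{eq:sym}
\phi_{jk}(t)\mapsto\alpha_k\phi_{jk}\big((t-\beta_j)/\alpha_j\big)+\gamma_{jk},\qquad \beta_k=\sum_j\gamma_{jk},
\end{equation}
with $(\alpha,\beta)=(1,0)$ at the inputs and the output, replaces $u_k$ by $\alpha_ku_k+\beta_k$ and preserves $f_\theta$. Differentiating it gives the \emph{infinitesimal symmetries}
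\begin{equation}\label{eq:infsym}
h_{jk}(t)=\alpha_k\phi_{jk}(t)+\gamma_{jk}-(\alpha_jt+\beta_j)\phi'_{jk}(t),\qquad \beta_k=\sum_j\gamma_{jk},
\end{equation}
where now $\alpha=\beta=0$ at the inputs and the output.

\subsection{Problem Formulation}
\textbf{Targets.} Fix an integer $s\ge4$ and put $p=s-1$. Let $\Theta$ be the set of networks with edges in $C^s[-2,2]$ such that $[-\frac12,\frac12]\subset\intr R_j$ and $R_j\subset(-2,2)$ for all $j\in V$. We give $\Theta$ the $C^s$ topology. The range conditions are only a normalization, since \eqref{eq:sym} can make the range of every nonconstant hidden node equal to $[-1,1]$.

We observe $y_i=f_{\theta^*}(x_i)+e_i$ for $i\le N$, where $\theta^*\in\Theta$. The $x_i$ are i.i.d.\ with law $\mu$, and the $e_i$ are independent $\mathcal N(0,\sigma^2)$ errors with $\sigma\ge0$. The training loss and the test error are
\[
\cL(\theta)=\frac1N\sum_{i=1}^N(f_\theta(x_i)-y_i)^2,\qquad \cR(\theta)=\|f_\theta-f_{\theta^*}\|_\mu^2 .
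\]

\textbf{Basis.} The trained network has the architecture of the target. Its edges are $C^{p-1}$ splines of degree $p$ on $G$ equal cells of $[-2,2]$, continued outside this interval with $\phi^{(p)}=0$. The $G+p$ coefficients of an edge are the moments
\[
\mm_i(\phi)=\int_{-1/2}^{1/2}t^i\phi(t)\,dt\qquad(0\le i<p)
\]
and the $G$ values of $\sqrt{4/G}\,\phi^{(p)}$. The Euclidean norm of the coefficient vector is then
\[
\|\theta\|^2=\sum_e\Big(\sum_{i<p}\mm_i(\phi_e)^2+\int_{-2}^2(\phi_e^{(p)})^2\Big).
\]
This formula does not involve $G$. It defines an equivalent Hilbert norm on the space $H$ of networks with edges in the Sobolev space $H^p(-2,2)$, and it controls the $C^{p-1}$ norm.

To remove the symmetries \eqref{eq:sym}, a few coefficients are \emph{frozen} at their initial values. These are $\mm_0$ on every edge except the first edge of the output, and $\mm_1$ on the first edge of each hidden node. Let $H_0\subset H$ be the subspace on which they vanish. The gradient $\nabla\cL$ is taken with respect to all other coefficients.

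\textbf{Initialization.} The moments are independent $\mathcal N(0,1)$ variables. The values of each $\phi_e^{(p)}$ are the cell averages of an independent Brownian motion on $[-2,2]$. Thus $\theta(0)$ is the orthogonal projection onto the spline space of a Gaussian element $\Xi$ of $H$. The law of $\Xi$ has full support and does not depend on $G$.

\section{Convergence Analysis for GD}\label{sec:gd}
GD is the iteration
\[
\theta(t+1)=\theta(t)-\eta\nabla\cL(\theta(t)).
\]
We first bound $J_\theta$ from below for generic $\theta$. We then show that this bound dominates the nonlinearity of the network, and finally pass to finite samples. The proofs are in Appendix~\ref{app:gd}.

\begin{assumption}\label{ass:arch}
We have $n\ge3$, $n_{L-1}\ge2$, and $n_\ell>n$ for $1\le\ell\le L-2$. For some integer $\kappa\ge2$, all hidden widths are at most $\binom{n-1+\kappa}{\kappa}$, and $s\ge\kappa+2$.
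\end{assumption}

This assumption is in force throughout. Cubic splines ($s=4$, $\kappa=2$) allow any depth and widths up to $n(n+1)/2$. This includes Kolmogorov's shape $[n,2n+1,1]$ for $n\ge4$. Larger widths only require a larger $s$.

For a network $\theta$, let $U$ be the set of points in $\intr\Omega$ at which the gradients $\nabla u_j$, $j\in V$, are pairwise linearly independent. Let $C_j$ be the set of critical points of $u_j$ in $\Omega$, together with those of $u_j|_{\partial\Omega}$. For a vector $a$ indexed by the children of $j$, write $a\cdot w=\sum_ka_kw_k$.

\begin{definition}
A network $\theta\in\Theta$ with entire edge functions is \emph{regular} if the following hold for all $j\in V$ and all $a\neq0$.
\begin{itemize}
\item[(R1)] For every $t\in\intr R_j$, the hypersurface $U\cap\{u_j=t\}$ is nonempty, and $a\cdot w$ does not vanish identically on any nonempty open part of it.
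\item[(R2)] The functions $u_j$ and $u_j|_{\partial\Omega}$ have only nondegenerate critical points in $\Omega$, and $\nabla u_j\ne0$ on $\partial\Omega$. The sets $C_j$ are pairwise disjoint.
\item[(R3)] For $x^*\in C_j$, there is no smooth $g$ with $a\cdot w=(u_j-u_j(x^*))g+O(|x-x^*|^{\kappa+1})$.
\item[(R4)] The numbers $c_{e,i}=\phi_e^{(i)}(u_j(0))/i!$, over all edges $e=(j,k)$ and all $i\ge1$, are algebraically independent over $\mathbb Q$. Also, $\mm_1(\phi_e)\neq0$ for all $e$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:dense}
Regular networks are dense in $\Theta$.
\end{lemma}

The next lemma shows that a regular network has no flat directions other than its symmetries.

\begin{lemma}\label{lem:rigid}
Let $\theta$ be regular, and let each $h_{jk}$ be analytic near $u_j(0)$. If $J_\theta h=0$ near $x=0$, then $h$ has the form \eqref{eq:infsym} near these points.
\end{lemma}

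For training we need a quantitative version. It must hold at all frequencies, for targets of finite smoothness, and up to the endpoints of the ranges. Near an endpoint, the level sets of $u_j$ shrink to points, and the edges leaving $j$ become hard to distinguish. The weight in the next lemma measures this loss.

\begin{lemma}\label{lem:stab}
Put $\nu=\kappa+(n-1)/2$. Every regular network has an open neighborhood in $\Theta$ on which, uniformly in $\theta$,
\[
\rho_j(t)\lesssim d_j(t)^{n/2-1},\qquad \sum_{(j,k)}\int_{R_j}h_{jk}(t)^2d_j(t)^\nu\,dt\lesssim\|J_\theta h\|_2^2\quad(h\in H_0).
\]
\end{lemma}

Shrink these neighborhoods so that all $\mm_1(\phi_e)$ are nonzero on them, and let $\cG$ be their union. By Lemma~\ref{lem:dense}, \emph{$\cG$ is open and dense in $\Theta$}. The two exponents in Lemma~\ref{lem:stab} differ by $\kappa+\frac12$, which does not involve $n$. This is why a dimension-free amount of smoothness suffices for the tangential cone condition.

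\begin{lemma}\label{lem:cone}
For every $\bar\theta\in\cG$ there is $r\in(0,\frac14)$ with the following property. For all $\theta^*\in\Theta$ near $\bar\theta$, and all $\theta\in\theta^*+H_0$ with $\|\theta-\theta^*\|\le2r$,
\[
\|J_\theta(\theta-\theta^*)-(f_\theta-f_{\theta^*})\|_\mu\le\tfrac14\|f_\theta-f_{\theta^*}\|_\mu .
\]
\end{lemma}

Since $r$ does not depend on $G$, neither does the chance of starting in this ball.

\begin{lemma}\label{lem:init}
There are a neighborhood $\cO$ of $\bar\theta$ and an event $\mathcal E$ of probability $\pi>0$, determined by $\Xi$, such that the following holds on $\mathcal E$ for all large $G$. Every $\theta^*\in\cO$ can be replaced, without changing $f_{\theta^*}$, by a network in $\theta(0)+H_0$ to which Lemma~\ref{lem:cone} applies. For this new $\theta^*$, there is a spline network $\theta_G\in\theta^*+H_0$ with
\[
\|\theta(0)-\theta_G\|\le r/8,\qquad \|\theta_G-\theta^*\|\le r,\qquad \|\theta_G-\theta^*\|_{W^{i,\infty}}\lesssim G^{i-s}\quad(0\le i\le p).
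\]
\end{lemma}

Let $\cB$ be the set of spline networks in $\theta_G+H_0$ within distance $r$ of $\theta_G$. For $N\ge2$, put
\[
\eps^2=G^{-2s}+\frac{G\log N}{N},\qquad \cL_*=\frac1N\sum_ie_i^2 .
\]

\begin{lemma}\label{lem:emp}
Fix an initialization in $\mathcal E$, and let $\eps$ be small enough. With probability at least $1-1/N$, we have $\cL_*\lesssim1$ and, for all $\theta\in\cB$,
\begin{gather}
\langle\nabla\cL(\theta),\theta-\theta_G\rangle\ge\cR(\theta)-C\eps^2,\label{eq:aim}\\
\tfrac12\cR(\theta)-C\eps^2\le\cL(\theta)-\cL_*\le2\cR(\theta)+C\eps^2.\label{eq:comp}
\end{gather}
\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{thm:gd}
Every point of the open dense set $\cG$ has a neighborhood $\cO$ and constants $\pi,\eps_0,\eta_0,c,C>0$ with the following property. Let $\theta^*\in\cO$, $\eps\le\eps_0$ and $0<\eta\le\eta_0$, and put $T=\lfloor c/(\eta\eps^2)\rfloor$. With probability at least $\pi$ over the initialization, and then with probability at least $1-1/N$ over the sample, GD satisfies
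\[
\cR(\theta(t))\le\frac{C}{\eta t}\quad(1\le t\le T),\qquad\text{and hence}\qquad \cR(\theta(T))\lesssim G^{-2s}+\frac{G\log N}{N}.
\]
\end{theorem}

\textbf{Proof Sketch.} By \eqref{eq:aim}, each step reduces $\|\theta(t)-\theta_G\|^2$ by $2\eta\cR(\theta(t))$, up to an error of order $\eta\eps^2$ and a summable discretization error. The iterates therefore stay in $\cB$ for $T$ steps, and the sum of their test errors is $O(1/\eta)$. The training loss decreases, so \eqref{eq:comp} transfers the bound to the last iterate.

When $N/\log N\ge G^{2s+1}$, the root mean squared error is $O(G^{-s})$. This is the law of \cite{kan}, now for the trained network. Restarts and validation remove the need to know the constants.

\begin{corollary}\label{cor}
Let $\theta^*\in\cG$, and let $M\ge\|\theta^*\|$ be a known bound. Take $G=\lceil(N/\log N)^{1/(2s+1)}\rceil$ and $\eta=1/\log N$. Run $N$ steps of GD from each of $\lceil\log^2N\rceil$ independent initializations. Among the iterates of norm at most $M+1$, let $\hat\theta$ minimize the loss on $N$ fresh samples. For all large $N$, with probability at least $1-3/N$,
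\[
\cR(\hat\theta)\lesssim(\log N/N)^{2s/(2s+1)} .
\]
For fixed $M$, the bound is locally uniform in $\theta^*$. The procedure evaluates $O(N^2\log^2N)$ single-sample gradients.
\end{corollary}

For $\sigma>0$ this exponent is optimal, because varying one output edge already gives a univariate regression problem \cite{stone}.

The next theorem shows that a good initialization alone does not explain the rate. Call an estimator \emph{linear} if it is an affine function of $(y_i)$, with coefficients that may depend on $(x_i)$ and on independent randomness. Examples are kernel ridge regression and GD on the NTK linearization of any network, with tuning that does not use the labels.

\begin{theorem}\label{thm:lower}
Let $\cO\subset\Theta$ be any nonempty open set.
\begin{itemize}
\item[(a)] If $\sigma>0$ and $N$ is large, every linear estimator $\hat f$ satisfies
\[
\sup_{\theta^*\in\cO}\mathbb E\|\hat f-f_{\theta^*}\|_\mu^2\gtrsim N^{-2s/(2s+n)}.
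\]
\item[(b)] For every small $\delta>0$ there is $\theta^*\in\cO$ such that every finite sum $g(x)=\sum_ig_i(a_i\cdot x)$ with $\|g-f_{\theta^*}\|_\mu\le\delta$ satisfies
\[
\sum_i\sup_{x\in\Omega}|g_i(a_i\cdot x)|\gtrsim\delta^{1-(n-1)/(2s)} .
\]
\end{itemize}
\end{theorem}

Part (a) follows the classical method for linear estimators \cite{dlm}; see \cite{grs} for a related bound for Gaussian processes. Part (b) is a Fourier argument in the spirit of \cite{es}. By (b), a two-layer MLP with any activation and with weighted neurons bounded by $\delta^{-k}$ needs width $\gtrsim\delta^{k+1-(n-1)/(2s)}$, however it is trained. With enough samples, GD finds a KAN of accuracy $\delta$ with $O(\delta^{-1/s})$ coefficients. This separation already holds for $L=2$. We claim none from deep MLPs, which can emulate spline KANs \cite{ni}.

\section{Convergence Analysis for SGD}\label{sec:sgd}
At each step, SGD draws $b\ge1$ indices independently and uniformly from the training set. It then replaces $\cL$ by the mean squared error on that batch. The iterates can now leave $\cB$, so we use a stopping time, as in \cite{gt}. The proof is in Appendix~\ref{app:sgd}.

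\begin{theorem}\label{thm:sgd}
In the setting of Theorem~\ref{thm:gd}, suppose also that $\eta\le\eps^2$. On the same events for the initialization and the sample, and with probability at least $1/2$ over the batches, SGD satisfies
\[
\frac1T\sum_{t<T}\cR(\theta(t))\lesssim G^{-2s}+\frac{G\log N}{N}.
\]
\end{theorem}

For $b=1$ and $\eta=\eps^2$, this takes $O(\eps^{-4})=O(N^2)$ gradient evaluations.

\section{Physics-Informed KANs}\label{sec:pde}
Consider the boundary value problem
\[
\mathcal D[u]:=F(x,u,\nabla u,\nabla^2u)=v\ \text{ in }\Omega,\qquad u=\bar v\ \text{ on }\partial\Omega,
\]
where $F$ is smooth and may be nonlinear in all its arguments. Draw $N$ independent pairs $(x_i,\bar x_i)$, with $x_i\sim\mu$ and $\bar x_i$ uniform on $\partial\Omega$. We train with the usual loss
\[
\cL^{\rm PDE}(\theta)=\frac1N\sum_{i=1}^N\Big[\big(\mathcal D[f_\theta](x_i)-v(x_i)\big)^2+\big(f_\theta(\bar x_i)-\bar v(\bar x_i)\big)^2\Big],
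\]
and write $\cR^{\rm PDE}(\theta)$ for its expectation at a fixed $\theta$.

\begin{assumption}\label{ass:pde}
We have $s\ge\kappa+5$, and the problem has a solution $f_{\theta^*}$ with $\theta^*\in\cG$. The linearization $P$ of $\mathcal D$ at this solution satisfies
\begin{equation}\label{eq:pdestab}
\|g\|_2\lesssim\|Pg\|_2+\|g\|_{L^2(\partial\Omega)}\qquad(g\in C^2(\Omega)).
\end{equation}
\end{assumption}

Inequality \eqref{eq:pdestab} holds whenever $P$ is uniformly elliptic and has trivial Dirichlet kernel. Indeed, one can then solve $P^*z=g$ with zero boundary values and $\|z\|_{H^2}\lesssim\|g\|_2$, and apply Green's formula to $\int gP^*z$. By the maximum principle, this covers stationary viscous Hamilton--Jacobi equations $\Delta u+\mathsf H(x,\nabla u)=v$, the prescribed mean curvature equation, and the Monge--Amp\`ere equation at a uniformly convex solution.

\begin{theorem}\label{thm:pde}
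Under Assumptions~\ref{ass:arch} and~\ref{ass:pde}, Theorems~\ref{thm:gd} and~\ref{thm:sgd} hold for the target $\theta^*$ with $\cL^{\rm PDE},\cR^{\rm PDE}$ in place of $\cL,\cR$, and with $s-2$ in place of $s$ in the rates. Thus GD and SGD reach
\[
\cR^{\rm PDE}\lesssim\eps^2:=G^{-2(s-2)}+\frac{G\log N}{N}.
\]
Up to time $T$, the iterates of these runs also satisfy $\|f_{\theta(t)}-f_{\theta^*}\|_2^2\lesssim\cR^{\rm PDE}(\theta(t))$. The procedure of Corollary~\ref{cor}, with $G=\lceil(N/\log N)^{1/(2s-3)}\rceil$, gives $\cR^{\rm PDE}(\hat\theta)\lesssim(\log N/N)^{(2s-4)/(2s-3)}$. The constants now also depend on $F$.
\end{theorem}

The NTK analysis of \cite{gt} needs a Gram matrix that stays near a deterministic limit, and this can fail for nonlinear equations. Our proof, in Appendix~\ref{app:pde}, needs no such limit. One estimate controls the nonlinearity of both the equation and the network.

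\section{Conclusion and Future Works}
For generic smooth KAN targets, gradient training attains the exponents predicted by approximation theory, both in regression and for nonlinear PDEs. The basis has a specific role in the proof. Because it is orthonormal in $H^p$, the basin radius and the admissible GD step size do not deteriorate under grid refinement.

The results have three main limitations. First, the constants are not explicit, and $\pi$ may be extremely small. Our guarantee is global through restarts. It does not say that a typical single run succeeds, or that the cost is polynomial in $n$. Second, the target must be generic within the trained architecture, so we do not treat networks wider than the target. Third, the endpoint analysis uses a smooth domain and the lower bounds on the widths. Cubes and narrow intermediate layers require further arguments.

\appendix
\section{Proofs for Section~\ref{sec:gd}}\label{app:gd}

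\subsection{Proof for Lemma~\ref{lem:dense}}
Start from a network in $\Theta$ with polynomial edges. Add $\tau\sum_{i\ge0}X_{e,i}t^i/i!$ to each edge, where $\tau>0$ is small and the $X_{e,i}$ are independent and uniform on $[-1,1]$. It suffices to show that the result is almost surely regular.

Condition on the coefficients of degree greater than $D$, where $D$ is as large as needed. The vector $\mathbf c$ of the remaining coefficients has a density. For fixed $x$, the map
\[
\mathbf c\mapsto\big(\phi_{jk}^{(i)}(u_j(x))\big)_{(j,k),\,0\le i\le D}
\]
is a diffeomorphism, since it can be inverted layer by layer. Hence any finitely many of the $c_{e,i}$ have a joint density. Each $\mm_1(\phi_e)$ also has a density, and (R4) follows.

We will use the following consequence of Sard's theorem. If a submanifold of the space of pairs $(\mathbf c,y)$ has a given codimension, then for almost every $\mathbf c$ its slice is empty or a submanifold of that codimension. We apply it to the strata of semialgebraic conditions on $x$ and the slopes $\phi'_{jk}(u_j(x))$.

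\emph{Gradients.} Let $A_\ell$ be the matrix of slopes of the edges entering $V_\ell$. Put $B_\ell=A_\ell\cdots A_1$ and $B_0=I$. The rows of $B_\ell$ are the gradients of the nodes of $V_\ell$.

For $\ell\le L-2$, the condition $\operatorname{rank}B_\ell=n-m$ has codimension at least $2m$ in the slopes. This follows by induction: if $B_{\ell-1}$ has rank $n-m'$ with $m'<m$, the further drop has codimension $(m-m')(n_\ell-n+m)\ge2(m-m')$.

Let $j\in V_\ell$ be hidden. If $B_{\ell-1}$ has rank $n-m$, the slopes entering $j$ move $\nabla u_j$ freely in a space of dimension $n-m$. Counting the rank condition as well, the equation $\nabla u_j=0$ has codimension at least $n+m$. Likewise, the condition that $\nabla u_j$ lie on a given line, which may depend on $x$ and on the other nodes of $V_0,\dots,V_\ell$, has codimension at least $n-1+m$. The following therefore hold almost surely.
\begin{itemize}
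\item[(a)] The complement of $U'=U\cap\{\nabla f_\theta\ne0\}$ in $\intr\Omega$ lies in countably many submanifolds of codimension at least two. Here we also use that $\nabla f_\theta=0$ has codimension at least two on $U$, because $n_{L-1}\ge2$.
\item[(b)] We have $\nabla u_j\neq0$ on $\partial\Omega$, and $B_{\ell-1}$ has rank $n$ at every point of $C_j$. For boundary points, the line in question is $\R x$.
\end{itemize}

\emph{Condition (R2).} An input node has just two points in $C_j$, which are nondegenerate and differ from those of the other inputs. Let $j\in V_\ell$ be hidden. Where $B_{\ell-1}$ has rank $n$, both $\nabla u_j$ and its part tangent to $\partial\Omega$ are submersions in the linear coefficients of the edges entering $j$. By Sard's theorem and (b), all points of $C_j$ are almost surely nondegenerate. In particular, $C_j$ is finite.

If $i\ne j$ lies in $V_0\cup\dots\cup V_\ell$, then $C_i$ does not depend on the edges entering $j$. Each point of $C_i$ at which $B_{\ell-1}$ has rank $n$ belongs to $C_j$ with probability zero. With (b), this proves disjointness.

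\emph{Condition (R3).} Let $j\in V_\ell$ and $x^*\in C_j$. If $\ell=L-1$, then $a\cdot w$ is a nonzero constant and there is nothing to prove. Otherwise choose $n-1$ other nodes of $V_\ell$. Almost surely their gradients at $x^*$ are independent, and they remain independent together with $\nabla u_j(x^*)$ if that vector is nonzero. For $\ell=0$ this is clear. For $\ell\ge1$ it follows from (b), since $x^*$ does not depend on the edges entering those nodes.

Use these nodes, centered at $x^*$, as the first coordinates $y'$ of a chart $(y',y_n)$. The lowest homogeneous term of $u_j-u_j(x^*)$ involves $y_n$, since it is either a linear form independent of $y'$ or a nondegenerate quadratic form. So no nonzero polynomial in $y'$ of degree at most $\kappa$ is a multiple of $u_j-u_j(x^*)$ modulo $O(|y|^{\kappa+1})$.

These polynomials form a space of dimension $\binom{n-1+\kappa}{\kappa}\ge n_{\ell+1}$, which is spanned by powers of linear forms. Choose independent polynomials $P_k(b_k\cdot y')$ in it, for $k\in V_{\ell+1}$. The later edges can be chosen so that $u_k=b_k\cdot y'$ and $f_\theta=\sum_k\Phi_k(u_k)$ with $\Phi_k'=P_k$. For this choice $w_k=P_k(b_k\cdot y')$, and (R3) holds at $x^*$. Given the earlier edges, failure of (R3) is thus a proper algebraic condition on finitely many derivatives of the later edges. It has probability zero.

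\emph{Condition (R1).} By (a), $U'$ is dense and connected. It therefore meets $\{u_j=t\}$ for each $t\in\intr R_j$. It also meets every nonempty open part of $U\cap\{u_j=t\}$. It remains to treat $j\in V_\ell$ with $\ell\le L-2$.

Fix an integer $M>n_{\ell+1}$ and consider the $2M$ equations
\[
u_j(x_b)=t,\qquad a\cdot w(x_b)=0\qquad(b=1,\dots,M).
\]
The unknowns are $t$, a unit vector $a$, and points $x_b\in U'$ such that $u_k(x_1),\dots,u_k(x_M)$ are distinct for each child $k$ of $j$. They form a manifold of dimension $Mn+n_{\ell+1}$.

The system is a submersion in these unknowns and $\mathbf c$. Indeed, moving $x_b$ changes $u_j(x_b)$. Next pick $k$ with $a_k\ne0$, and a child $k'$ of $k$ with $w_{k'}(x_b)\ne0$. Such a child exists because $\nabla f_\theta(x_b)\neq0$. By Hermite interpolation, we can change $\phi'_{kk'}(u_k(x_b))$ while fixing all other values and slopes at the $M$ points. This changes only the equation $a\cdot w(x_b)=0$.

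Almost surely, then, the solution set has dimension at most $Mn+n_{\ell+1}-2M<M(n-1)$. On the other hand, each $u_k$ has nonzero differential along $U\cap\{u_j=t\}$. If $a\cdot w$ vanished on an open part of this hypersurface, the solution set would contain a manifold of dimension $M(n-1)$. This proves (R1). \qed

\subsection{Proof for Lemma~\ref{lem:rigid}}
We begin with a fact about formal power series over a field of characteristic zero. The \emph{order} of a series is the degree of its lowest nonzero term.

\medskip\noindent\textbf{Fact.} \emph{Let $y_1,\dots,y_M$ have no constant terms and pairwise independent linear parts. Suppose that $\sum_iy_i^{D_i}Q_i=0$, where every $D_i\ge M(b+1)$ and every $Q_i$ is zero or has order at most $b$. Then all $Q_i$ are zero.}

\medskip
Otherwise, the lowest terms give a relation $\sum_{i\in S}\lambda_i^{D_i}P_i=0$. Here $\lambda_i$ is the linear part of $y_i$, $P_i\ne0$, and $\deg P_i\le b$. Say $1\in S$. For each other $i\in S$, take a constant vector field $X_i$ with $X_i\lambda_i=0$ and $X_i\lambda_1=1$. The operator $\prod_{i\ne1}X_i^{b+1}$ kills all terms except the first. Each $X_i$ lowers the multiplicity of $\lambda_1$ in the first term by exactly one, so that term survives. This contradiction proves the Fact.

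\emph{Reductions.} The gradients at $0$ of any $n$ nodes of $V$ are independent. Indeed, the slopes can be chosen so that $B_0,\dots,B_{L-2}$ have rank $n$, and then each hidden gradient can be varied freely in turn. The determinant is therefore a nonzero integer polynomial in the slopes, and (R4) applies. In particular, $0\in U$.

Translate all node values so that $u_j(0)=0$ and $\phi_e(t)=\sum_{i\ge1}c_{e,i}t^i$. Subtracting an infinitesimal symmetry, we may assume that $h_e(0)=0$ for all $e$, and that $h'_e(0)=0$ on the first edge of each hidden node. To arrange this, choose $\alpha_k$ and then $\gamma_{jk}$, layer by layer. The constraint $\beta=0$ at the output follows from $J_\theta h(0)=0$. We must now show that $h=0$.

Let $K=\mathbb Q(c_{e,i})$. The equations for the Taylor coefficients of $h$ are $K$-linear, so they are preserved by every $K$-linear map $\R\to K$. It therefore suffices to treat formal series $h_e=\sum_ih_{e,i}t^i$ with coefficients in $K$.

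By (R4), $K$ is a field of rational functions. It has commuting derivations $\partial_{e,i}=\partial/\partial c_{e,i}$, which act on series coefficientwise. For $e=(j,k)$ we have $\partial_{e,i}f_\theta=w_ku_j^i$. Hence the derivation $\delta=\sum h_{e,i}\partial_{e,i}$ satisfies $\delta f_\theta=J_\theta h=0$. Each element of $K$ involves only finitely many $c_{e,i}$, so
\begin{equation}\label{eq:ord}
\text{the order of }\partial_{e,D}h\text{ tends to infinity as }D\to\infty .
\end{equation}
Each quotient $K[[x]]/(u_j)$ is a power series ring in $n-1$ variables. By (R1) and analyticity, the $w_k$ for the children $k$ of $j$ are linearly independent in it.

\emph{Step 1: $u_j$ divides $\delta u_j$ for every hidden $j$.} Suppose not. Then $\delta u_j$ is a nonzero element of positive order in $K[[x]]/(u_j)$. Multiplication by it cannot preserve a nonzero finite-dimensional subspace, since the orders in such a subspace are bounded. So for some child $k$, the series $w_k\delta u_j$ lies outside the span of the $w_{k'}$ modulo $u_j$, where $k'$ runs over the children of $j$.

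Apply $\partial=\partial_{(j,k),D}$ to $\delta f_\theta=0$. This gives $J_\theta(\partial h)+\delta(w_ku_j^D)=0$, that is,
\[
\sum_{i\in V\setminus\{j\}}T_i(\partial h)+\Big[T_j(\partial h)+Du_j^{D-1}w_k\delta u_j+u_j^D\delta w_k\Big]=0 .
\]
If $\partial h$ is not zero on the edges leaving $i\neq j$, then $T_i(\partial h)=u_i^{D_i}Q_i$ with $Q_i\equiv a\cdot w \pmod{u_i}$ for some $a\ne0$. Similarly, the bracket equals $u_j^{D_j}Q_j$ with $Q_j\equiv a\cdot w+a_0w_k\delta u_j\pmod{u_j}$ for some $(a,a_0)\ne0$.

These residues are nonzero elements of fixed finite-dimensional spaces. The $Q_i$ are thus nonzero, with orders bounded independently of $D$. By \eqref{eq:ord}, all $D_i$ tend to infinity. This contradicts the Fact.

\emph{Step 2: induction on the layers.} Suppose that $h$ vanishes on the edges entering $V_1,\dots,V_{\ell-1}$, and let $k\in V_\ell$ be hidden. By Step~1,
\[
\sum_jh_{jk}(u_j)=\delta u_k=Qu_k
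\]
for some series $Q$. We claim that, for each parent $j$ of $k$,
\begin{equation}\label{eq:cong}
h'_{jk}(u_j)\equiv Q\,\phi'_{jk}(u_j)\pmod{u_k}.
\end{equation}
If $\ell=1$, differentiate in $x_j$. If $\ell\ge2$, choose a parent $i$ of $j$ and apply $\partial=\partial_{(i,j),D}$. This gives
\[
\sum_{j'}(\partial h_{j'k})(u_{j'})+u_i^D\big(h'_{jk}(u_j)-Q\phi'_{jk}(u_j)\big)\equiv0\pmod{u_k}.
\]
Any three gradients at $0$ are independent, so $u_i$ and the $u_{j'}$ have pairwise independent linear parts modulo $u_k$. The factor of $u_i^D$ does not depend on $D$. The Fact and \eqref{eq:ord} now give \eqref{eq:cong}.

By \eqref{eq:cong}, the series $(h'_{jk}/\phi'_{jk})(u_j)$ agree modulo $u_k$ for all parents $j$. Any two of the $u_j$ are independent variables in the quotient, so these series all equal one constant. Our normalization of the first edge makes this constant zero. Hence $h_{jk}=0$.

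At the output node $k$, we are left with $\sum_jh_{jk}(u_j)=0$. The same derivation gives
\[
\sum_{j'}(\partial h_{j'k})(u_{j'})+u_i^Dh'_{jk}(u_j)=0
\]
in $K[[x]]$. The Fact yields $h'_{jk}=0$. \qed

\subsection{Proof for Lemma~\ref{lem:stab}}
Let $\theta^\circ$ be regular, and let $\theta$ range over a small neighborhood of it.

\emph{Step 1: densities and endpoints.} Nondegenerate critical points persist under perturbation. Their Morse charts can be chosen to converge in $C^{s-2}$ as $\theta\to\theta^\circ$. To see this, write a function near its critical point as a constant plus $y^\top Q(y)y$ by Taylor's formula, and take $z=(Q(0)^{-1}Q(y))^{1/2}y$, followed by a linear normalization. Since $s-2\ge\kappa$, the $w_k$ converge in $C^\kappa$ in these charts.

A nondegenerate quadratic form in $n\ge3$ variables maps Lebesgue measure on a ball to a measure with bounded density. By (R2), the $\rho_j$ are therefore uniformly bounded.

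For $\theta^\circ$, the function $u_j$ has finitely many maximizers. For $\theta$, there is a local maximizer near each of them. If its value is $t^*$, there is a chart centered at it in which
\[
u_j=t^*-|z|^2\quad\text{(interior)},\qquad\text{or}\qquad u_j=t^*-z_n,\ \ \Omega=\{z_n\ge|z'|^2\}\quad\text{(boundary)}.
\]
In the second case, we take $t^*-u_j$ as a coordinate and apply the Morse lemma to the graph describing $\partial\Omega$. The chart contributes an amount comparable to $d^{n/2-1}$ or $d^{(n-1)/2}$, respectively, to $\rho_j(t^*-d)$. Minima are treated in the same way. This proves $\rho_j\lesssim d_j^{n/2-1}$.

Now use the chart of a global maximizer. We claim that, for $|a|=1$ and small $d$, the mean square of $a\cdot w$ over the level set $\{u_j=t^*-d\}$ in this chart is $\gtrsim d^\kappa$.

In the boundary case, the level set is the disc $|z'|\le\sqrt d$. By (R3) and continuity, the Taylor polynomial of degree $\kappa$ of $z'\mapsto a\cdot w(z',d)$ has a coefficient bounded away from zero. Its mean square on the disc is thus $\gtrsim d^\kappa$.

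In the interior case, the level set is the sphere $|z|=\sqrt d$. Write the Taylor polynomial of degree $\kappa$ as $\sum_{i,l}|z|^{2l}Y_{i,l}$, with $Y_{i,l}$ harmonic and homogeneous of degree $i$. By (R3), some $Y_{i,0}$ is bounded away from zero. The spherical harmonic component of degree $i$ is $d^{i/2}(Y_{i,0}+O(d))$, so the mean square is again $\gtrsim d^\kappa$.

In both cases, the Taylor remainder is $o(d^{\kappa/2})$ as $d\to0$ and $\theta\to\theta^\circ$. The claim follows. Integrating over the level sets gives a $d_0>0$ such that
\begin{equation}\label{eq:end}
\sum_k\int_{R_j\cap\{d_j\le d\}}h_{jk}^2\,d_j^\nu\,dt\lesssim\int_{\{x\in\Omega:\ d_j(u_j(x))\le d\}}(T_jh)^2\,dx\qquad(d\le d_0).
\end{equation}

\emph{Step 2: interior intervals.} In this step all objects refer to $\theta^\circ$. By (R2), we may decrease $d_0$ so that the compact set $K_j=\{x\in\Omega:d_j(u_j(x))\le d_0\}$ contains no maximizer or minimizer of any $u_i$ with $i\ne j$.

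For each $t\in\intr R_j$, (R1) gives points $x_b\in U\cap\{u_j=t\}$ for which $(w_k(x_b))_{b,k}$ is an invertible square matrix. If $d_j(t)\le d_0$, these points lie in $K_j$. If $d_j(t)\ge d_0$, they can be taken in a fixed compact set $K'\subset U$, by the implicit function theorem and compactness.

Choose compact intervals $I_i\subset\intr R_i$ whose interiors contain $[-\frac12,\frac12]$, $u_i(0)$, $R_i\cap\{d_i\ge d_0/2\}$, $u_i(K')$, and $u_i(K_j)$ for all $j\ne i$. The chosen points $x_b$ then satisfy $u_i(x_b)\in\intr I_i$ for all $i\neq j$.

\emph{Step 3: an integral equation.} Let $X=\bigoplus_{(j,k)}L^2(I_j)$. Fix $j$ and $t_0\in I_j$, with points $x_b$ as above. Let $\chi_b\ge0$ be smooth bumps with small supports around the $x_b$. Let $S_bg$ be the density of the image of $\chi_bg\,dx$ under $u_j$, and normalize $\chi_b$ so that $S_b1(t_0)=1$ at $\theta^\circ$. Each $S_b$ is bounded from $L^2(\Omega)$ to $L^2(\R)$.

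On the support of $\chi_b$, each pair $(u_j,u_i)$ extends to a coordinate system. Changing variables gives
\[
S_b(J_\theta h)(t)=\sum_k(S_bw_k)(t)\,h_{jk}(t)+\sum_{i\ne j}\sum_k\int_{I_i}\Gamma_{b,ik}(t,t')h_{ik}(t')\,dt' .
\]
The functions $S_bw_k$ and $\Gamma_{b,ik}$ are continuous, and they converge uniformly as $\theta\to\theta^\circ$. For small supports, the matrix $(S_bw_k(t))$ is invertible for $t$ near $t_0$. Solving for $h_{jk}(t)$ and covering each $I_j$ by finitely many such neighborhoods, we obtain
\begin{equation}\label{eq:fred}
h=\mathcal S_\theta J_\theta h+\mathcal K_\theta h\quad\text{in }X .
\end{equation}
Here $\mathcal S_\theta:L^2(\Omega)\to X$ is uniformly bounded, $\mathcal K_\theta$ is compact on $X$, and $\mathcal K_\theta\to\mathcal K_{\theta^\circ}$ in norm.

\emph{Step 4: the interior estimate.} We claim that, for $\theta$ near $\theta^\circ$,
\begin{equation}\label{eq:int}
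\|h\|_X\lesssim\|J_\theta h\|_2\qquad(h\in H_0).
\end{equation}
Otherwise there are $\theta_m\to\theta^\circ$ and $h_m\in H_0$ with $\|h_m\|_X=1$ and $J_{\theta_m}h_m\to0$. By \eqref{eq:fred}, a subsequence converges in $X$ to some $h\ne0$ whose frozen moments vanish. Since the densities are uniformly bounded, we can pass to the limit. We get $\sum_jT_jh=0$ almost everywhere on
\[
W=\{x\in U:\ u_i(x)\in\intr I_i\text{ for all }i\in V\},
\]
where the objects now refer to $\theta^\circ$.

We use two facts about the analytic wave front set \cite[Sections 8.4 and 8.5]{hor}. For analytic $u,w$ with $\nabla u\ne0$, the wave front set of $w\cdot g(u)$ contains only multiples of $\nabla u$. A distribution with empty wave front set is analytic. On $W$ the gradients are pairwise independent, and $T_jh=-\sum_{i\ne j}T_ih$. Hence each $T_jh$ is analytic on $W$.

Given $t_0\in\intr I_j$, the points $x_b$ lie in $W$. By Fubini's theorem, there are analytic arcs $x_b(t)$ near them with $u_j(x_b(t))=t$ and
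\[
(T_jh)(x_b(t))=\sum_kw_k(x_b(t))h_{jk}(t)\quad\text{for almost all }t .
\]
Solving this invertible system shows that $h_{jk}$ is analytic on $\intr I_j$.

Since $0\in W$, Lemma~\ref{lem:rigid} and analytic continuation show that $h$ has the form \eqref{eq:infsym} on the intervals $I_j$. Suppose that $\alpha_j=\beta_j=0$ for the parents of a hidden node $k$, so that $h_{jk}=\alpha_k\phi_{jk}+\gamma_{jk}$. The frozen moment $\mm_1$ forces $\alpha_k=0$, and the moments $\mm_0$ then force $\gamma_{jk}=0$. At the output, the frozen moments and $\sum_j\gamma_{jk}=0$ do the same. By induction $h=0$, a contradiction.

\emph{Step 5: conclusion.} For $\theta$ near $\theta^\circ$, we have
\[
\{x: d_j(u_j(x))\le\tfrac23d_0\}\subset K_j,\qquad R_j\cap\{d_j\ge\tfrac23d_0\}\subset I_j,\qquad u_i(K_j)\subset I_i\quad(i\ne j).
\]
The identity $T_jh=J_\theta h-\sum_{i\ne j}T_ih$ and the bounded densities give
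\[
\|T_jh\|_{L^2(K_j)}\lesssim\|J_\theta h\|_2+\|h\|_X .
\]
Combining this with \eqref{eq:end} and \eqref{eq:int} proves the lemma. \qed

\subsection{Proof for Lemma~\ref{lem:cone}}\label{app:cone}
Let $u_j$ be the node values of $\theta^*$. For $h\in H_0$, put
\[
a_m(x)=\sum_{(j,k)}\sum_{i\le m}|h_{jk}^{(i)}(u_j(x))| .
\]

\emph{Step 1: interpolation.} We prove that
\begin{equation}\label{eq:prod}
\|a_0a_1\|_2\lesssim\|h\|\,\|J_{\theta^*}h\|_2 .
\end{equation}
By homogeneity, assume that $\|h\|=1$, and put $\lambda=\|J_{\theta^*}h\|_2\lesssim1$. If $\lambda=0$, then $a_0=0$ by Lemma~\ref{lem:stab}. Otherwise choose $\varrho_0\in(0,1]$ with $\varrho_0^{2p+\nu}\asymp\lambda^2$. For $t\in R_j$, define
\[
D=\max\{d_j(t)/2,\varrho_0\},\qquad \varrho=\varrho_0(\varrho_0/D)^{\nu/(2p)} .
\]
Then $\varrho\le\varrho_0$ and $\varrho^{2p}D^\nu\asymp\lambda^2$.

Take an interval in $R_j$ of length $\varrho$ that contains $t$. On its middle third, $d_j\ge D/3$. By Lemma~\ref{lem:stab}, the mean square of $h_{jk}$ there is $\lesssim\lambda^2D^{-\nu}/\varrho\asymp\varrho^{2p-1}$. On the whole interval, $h_{jk}$ is a polynomial of degree less than $p$ plus a remainder whose $m$-th derivative is $O(\varrho^{p-1/2-m})$. Equivalence of norms on polynomials gives
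\begin{equation}\label{eq:pt}
|h_{jk}^{(m)}(t)|\lesssim\varrho^{p-1/2-m}\le\varrho_0^{p-1/2-m}\qquad(0\le m<p).
\end{equation}

Split $\int h_{jk}^2\rho_j$ at $d_j=\varrho_0$, and recall that $\nu-(n/2-1)=\kappa+\frac12$. Lemma~\ref{lem:stab} and \eqref{eq:pt} give
\[
\|a_0\|_2^2\lesssim\lambda^2\varrho_0^{-\kappa-1/2}+\varrho_0^{2p-1+n/2}\lesssim\lambda^2\varrho_0^{-\kappa-1/2}.
\]
Therefore
\begin{equation}\label{eq:a0am}
\|a_0a_m\|_2\lesssim\lambda\,\varrho_0^{\,p-m-\kappa/2-3/4}\qquad(0\le m<p).
\end{equation}
For $m=1$, the exponent is positive because $p\ge\kappa+1$ and $\kappa\ge2$. This proves \eqref{eq:prod}.

\emph{Step 2: the second derivative.} Let $\|h\|\le1$. Write $\phi^\tau$ and $u^\tau$ for the edges and nodes of $\theta^*+\tau h$, where $0\le\tau\le1$. Dots denote derivatives in $\tau$. For $e=(j,k)$ and $i\le p-3$, the quantity $Y_{e,i}=(\phi_e^\tau)^{(i)}(u_j^\tau)$ satisfies
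\begin{align*}
\dot Y_{e,i}&=h_e^{(i)}(u_j^\tau)+(\phi_e^\tau)^{(i+1)}(u_j^\tau)\,\dot u_j^\tau,\\
\ddot Y_{e,i}&=2h_e^{(i+1)}(u_j^\tau)\,\dot u_j^\tau+(\phi_e^\tau)^{(i+2)}(u_j^\tau)\,(\dot u_j^\tau)^2+(\phi_e^\tau)^{(i+1)}(u_j^\tau)\,\ddot u_j^\tau .
\end{align*}
The functions $h_e$ and $\phi^\tau_e$ are bounded in $C^{p-1}$, and $u_k^\tau=\sum_jY_{(j,k),0}$. Induction on the layers gives $|\dot u_j^\tau|+|u_j^\tau-u_j|\lesssim a_0$ and $|\ddot u_j^\tau|\lesssim a_0a_1$. Hence, pointwise in $x$,
\begin{equation}\label{eq:Y}
|\dot Y_{e,i}|\lesssim a_i,\qquad|\ddot Y_{e,i}|\lesssim a_0a_{i+1}\qquad(i\le p-3).
\end{equation}

Take $h=\theta-\theta^*$ and $\xi(\tau)=f_{\theta^*+\tau h}-f_{\theta^*}$. By \eqref{eq:prod} and \eqref{eq:Y},
\[
\|\ddot\xi(\tau)\|_\mu\le C\|h\|\,\|\dot\xi(0)\|_\mu .
\]
Choose $r$ with $2Cr\le\frac15$. Then both $\xi(1)-\dot\xi(0)$ and $\dot\xi(1)-\xi(1)$ have norm at most $\frac15\|\dot\xi(0)\|_\mu$. The first bound gives $\|\dot\xi(0)\|_\mu\le\frac54\|\xi(1)\|_\mu$, and the second then gives the lemma. \qed

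\subsection{Proof for Lemma~\ref{lem:init}}
Let $\mathcal E=\{\|\Xi-\bar\theta\|\le r'\}$, which has positive probability for every $r'>0$. On this event, the frozen moments of $\theta(0)$ are within $r'$ of those of $\bar\theta$.

Extend the target edges to $C^s[-3,3]$ by a fixed bounded linear operator. Apply \eqref{eq:sym} layer by layer to match the frozen moments. At a hidden node $k$, the value of $\mm_1$ on the first edge determines $\alpha_k$, because $\mm_1(1)=0$ and the moments $\mm_1$ of $\bar\theta$ are nonzero. The values of $\mm_0$ then determine the $\gamma_{jk}$. At the output, the one remaining constant is fixed by $\beta=0$. The resulting network $\theta^*$ tends to $\bar\theta$ in $C^s$ as $r'\to0$ and $\cO$ shrinks.

Every $\phi\in C^{p+1}$ has a spline approximant of degree $p$ with error $O(G^{i-p-1}\|\phi\|_{C^{p+1}})$ in $W^{i,\infty}$ for all $0\le i\le p$ \cite{dbf}. Adding an affine function of size $O(G^{-s})$ restores $\mm_0$ and $\mm_1$. This defines $\theta_G$.

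Finally, $\theta(0)$ is the projection of $\Xi$ onto the spline space, so
\[
\|\theta(0)-\theta_G\|\le\|\Xi-\theta_G\|\le r'+\|\bar\theta-\theta^*\|+C/G .
\]
This is at most $r/8$ for small $r'$ and $\cO$ and large $G$. \qed

\subsection{Proof for Lemma~\ref{lem:emp}}\label{app:emp}
Put $\xi_\theta=f_\theta-f_{\theta^*}$ and $\zeta_\theta=D\xi_\theta[\theta-\theta_G]$, where $D$ is the derivative in $\theta$. This proof and the convergence proofs below use only the following properties for $\theta\in\cB$.
\begin{itemize}
\item[(P1)] The value of $\xi_\theta$ at a sample point and its gradient in $\theta$ are uniformly bounded and uniformly Lipschitz in $\theta$.
\item[(P2)] We have $\|\zeta_\theta-\xi_\theta\|_\mu\le\frac14\|\xi_\theta\|_\mu+C\eps$.
\end{itemize}
Property (P1) holds because $\|\cdot\|$ controls the $C^2$ norm. Property (P2) follows from Lemma~\ref{lem:cone} and the bound $|J_\theta(\theta^*-\theta_G)|\lesssim G^{-s}$.

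We have
\begin{align*}
\langle\nabla\cL(\theta),\theta-\theta_G\rangle&=\frac2N\sum_i(\xi_\theta(x_i)-e_i)\,\zeta_\theta(x_i),\\
\cL(\theta)-\cL_*&=\frac1N\sum_i(\xi_\theta(x_i)-2e_i)\,\xi_\theta(x_i).
\end{align*}
By (P2), the first expression has mean at least $\frac32\cR(\theta)-C\eps\sqrt{\cR(\theta)}$. The second has mean $\cR(\theta)$.

Every summand $Z$ satisfies $\mathbb E|Z|^k\le k!\,C^k(\cR(\theta)+\eps^2)$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$, each expression differs from its mean by at most
\[
C\sqrt{(\cR(\theta)+\eps^2)z/N}+Cz/N .
\]
The ball $\cB$ has dimension $O(G)$, so it has a $1/N$-net of size $N^{O(G)}$. Take $z=CG\log N$ and a union bound over this net. Also, $\cL_*\le2\sigma^2$ except with probability $e^{-cN}$, and then (P1) extends the bounds from the net to $\cB$. All deviations are thus at most $\frac14\cR(\theta)+C\eps^2$, which proves \eqref{eq:aim} and \eqref{eq:comp}. \qed

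\subsection{Proof for Theorem~\ref{thm:gd}}
Work on the events of Lemmas~\ref{lem:init} and~\ref{lem:emp}. By (P1) and $\cL_*\lesssim1$, both $\cL$ and $\nabla\cL$ are bounded and Lipschitz on $\cB$. Put $\Delta_t=\|\theta(t)-\theta_G\|^2$.

Suppose that $\Delta_t\le r^2/4$ and that $\eta_0$ is small. Then $\theta(t+1)\in\cB$, and the descent lemma gives
\[
\eta\|\nabla\cL(\theta(t))\|^2\le2\big(\cL(\theta(t))-\cL(\theta(t+1))\big).
\]
Together with \eqref{eq:aim}, this yields
\[
\Delta_{t+1}\le\Delta_t-2\eta\cR(\theta(t))+C\eta\eps^2+2\eta\big(\cL(\theta(t))-\cL(\theta(t+1))\big).
\]
For small $c$ and $\eta_0$, induction on $t\le T$ now gives
\[
\Delta_t+2\eta\sum_{\tau<t}\cR(\theta(\tau))\le\frac{r^2}{64}+C\eta t\eps^2+C\eta\le\frac{r^2}4 .
\]
So some $\tau<t$ has $\cR(\theta(\tau))\le1/(\eta t)$. Since $\cL(\theta(t))\le\cL(\theta(\tau))$, inequality \eqref{eq:comp} gives
\[
\cR(\theta(t))\le\frac{4}{\eta t}+C\eps^2\lesssim\frac1{\eta t}.
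\]
Finally, $\eta T\asymp\eps^{-2}$ when $\eps_0$ is small. \qed

\subsection{Proof for Corollary~\ref{cor}}
For large $N$, we have $\eps\le\eps_0$, $\eta\le\eta_0$, $T\le N$, and $(1-\pi)^{\log^2N}\le1/N$. Apply Theorem~\ref{thm:gd} to the first initialization that lies in $\mathcal E$. With probability at least $1-2/N$, this produces an iterate with norm at most $M+1$ and test error $O(\eps^2)$.

There are at most $N^2$ candidates, and their residuals $\xi_\theta$ are uniformly bounded. Apply Bernstein's inequality to the fresh sample, with $z=C\log N$. With probability at least $1-1/N$, the validation loss satisfies \eqref{eq:comp} for every candidate. Hence $\cR(\hat\theta)\lesssim\eps^2\asymp(\log N/N)^{2s/(2s+1)}$. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}
Choose a regular $\theta^\circ\in\cO$, and let $u$ be a node value in its last hidden layer. Let $\lambda$ be large, and put $\tau=c\lambda^{-s}$ with $c$ small.

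\emph{Part (a).} Let $y(x)\in\R^n$ consist of $u(x)$ and the values of $n-1$ parents of that node. Any $n$ node gradients at $0$ are independent, so $y$ maps a neighborhood of $0$ diffeomorphically onto a cube $Q$. Let $\Lambda$ be the set of Fourier frequencies $\omega$ of $Q$ with $\omega_1\in[\lambda,2\lambda]$ and $|\omega_i|\le c\lambda$ for $i\ge2$. Then $|\Lambda|\asymp\lambda^n$.

For $\omega\in\Lambda$, add $(\omega_i/\omega_1)t$ to the edge from the parent $y_i$ to $u$, for each $i\ge2$. Also add $\pm\tau\cos(\omega_1t)$ to the edge leaving $u$. This gives two networks in $\cO$ whose functions are $f_\omega\pm\tau g_\omega$, where $g_\omega=\cos(\omega\cdot y)$.

Condition on the inputs and on the randomness of the estimator, and let $S:\R^N\to L^2(\mu)$ be its linear part. Put $b_\omega=\|S(g_\omega(x_i))_i-g_\omega\|_\mu$. The average risk at the two networks is at least $\tau^2b_\omega^2+\sigma^2\|S\|_{\rm HS}^2$.

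Define $\psi_\omega\in L^2(\mu)$ by $\langle g,\psi_\omega\rangle_\mu=\int_Qg\cos(\omega\cdot y)\,dy$. Then $\langle g_\omega,\psi_\omega\rangle_\mu=|Q|/2$, and so
\[
1\lesssim b_\omega^2+N|S^*\psi_\omega|^2 .
\]
Bessel's inequality gives $\sum_\omega|S^*\psi_\omega|^2\lesssim\|S\|^2_{\rm HS}$. Averaging over $\Lambda$ shows that the mean risk over our family is $\gtrsim\min\{\tau^2,\sigma^2\lambda^n/N\}$. Take $\lambda=N^{1/(2s+n)}$ and remove the conditioning.

\emph{Part (b).} We have $\nabla u(0)\ne0$. Also, $\det\nabla^2u(0)$ is a nonzero integer polynomial in the $c_{e,i}$, since the architecture can realize $u=|x|^2$. By (R4), it does not vanish. Let $\psi=\chi e^{\mathrm i\lambda u}$, where $\chi\ge0$ is a smooth bump with small support near $0$.

Stationary phase gives $|\hat\psi(\omega)|\lesssim\lambda^{-n/2}$ for all $\omega$. Integration by parts gives $|\hat\psi(\omega)|\lesssim|\omega|^{-n}$ for $|\omega|\ge C\lambda$. Thus $\int_\R|\hat\psi(ta)|^2dt\lesssim\lambda^{1-n}$ for every unit vector $a$. By Plancherel's theorem in one variable, every ridge function satisfies
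\[
\Big|\int g_i(a_i\cdot x)\psi(x)\,dx\Big|\lesssim\lambda^{(1-n)/2}\sup_{x\in\Omega}|g_i(a_i\cdot x)| .
\]

Let $f_{\theta^*}=f_{\theta^\circ}+\tau\cos(\lambda u)$, so that $\theta^*\in\cO$. Since $f_{\theta^\circ}$ and $u$ are smooth, integration by parts gives $\int f_{\theta^*}\psi=\frac\tau2\int\chi+o(\tau)$. Choose $\lambda$ so that $\delta=c'\tau$, with $c'$ small. Any $g$ within $\delta$ of $f_{\theta^*}$ then has $|\int g\psi|\gtrsim\tau$. The sum in (b) is therefore $\gtrsim\tau\lambda^{(n-1)/2}\asymp\delta^{1-(n-1)/(2s)}$. \qed

\section{Proofs for Section~\ref{sec:sgd}}\label{app:sgd}
Condition on the initialization and the sample. Let $\tau$ be the first time at which $\theta(t)\notin\cB$, and let $\mathcal F_t$ be generated by the batches before time $t$. On $\cB$, the stochastic gradient is unbiased. By (P1), its second moment is $\lesssim\cL(\theta)\lesssim1$. On $\{t<\tau\}$, inequality \eqref{eq:aim} and $\eta\le\eps^2$ therefore give
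\[
\mathbb E[\Delta_{t+1}\mid\mathcal F_t]\le\Delta_t-2\eta\cR(\theta(t))+C\eta\eps^2 .
\]
Summing, and taking $c$ small, we obtain
\[
\mathbb E\Big[\Delta_{T\wedge\tau}+2\eta\sum_{t<T\wedge\tau}\cR(\theta(t))\Big]\le\frac{r^2}{64}+Cc\le\frac{r^2}2 .
\]
By Markov's inequality, the bracket is less than $r^2$ with probability at least $1/2$. On that event $\tau>T$, and
\[
\frac1T\sum_{t<T}\cR(\theta(t))\le\frac{r^2}{2\eta T}\lesssim\eps^2 .
\]
This proves Theorem~\ref{thm:sgd}. \qed

\section{Proofs for Section~\ref{sec:pde}}\label{app:pde}
A sample point is now a pair $(x,\bar x)$, the noise is zero, and the residual is
\[
\xi_\theta(x,\bar x)=\big(\mathcal D[f_\theta](x)-v(x),\ f_\theta(\bar x)-\bar v(\bar x)\big)\in\R^2 .
\]
Let $\|\cdot\|_*$ be the $L^2$ norm for the law of $(x,\bar x)$, so that $\cR^{\rm PDE}(\theta)=\|\xi_\theta\|_*^2$. We verify (P1) and (P2) of Appendix~\ref{app:emp} in this norm. The replacement of $\theta^*$ in Lemma~\ref{lem:init} changes neither $f_{\theta^*}$ nor $P$.

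By the chain rule, $\mathcal D[f_\theta](x)$ is a smooth function of $x$ and of the quantities $Y_{e,i}$ with $i\le2$. Since $p\ge6$, the norm $\|\cdot\|$ controls the $C^5$ norm, and (P1) follows.

Let $h\in H_0$ with $\|h\|\le1$, and put $\xi(\tau)=\xi_{\theta^*+\tau h}$. By \eqref{eq:Y},
\[
\|\ddot\xi(\tau)\|_*\lesssim\|a_0a_3\|_2+\|a_2\|_{L^4(\Omega)}^2+\|a_1\|^2_{L^4(\partial\Omega)} .
\]
Apply the trace inequality $W^{1,4}(\Omega)\to L^4(\partial\Omega)$ to $h_{jk}(u_j)$ and $h'_{jk}(u_j)$. It bounds the third term by a multiple of the second.

To bound the first two terms, normalize $\|h\|=1$ and use the notation of Appendix~\ref{app:cone}. Since $p\ge\kappa+4$, inequality \eqref{eq:a0am} gives $\|a_0a_3\|_2\lesssim\lambda$. For $m\le2$, inequality \eqref{eq:pt} gives
\[
|h_{jk}^{(m)}(t)|^4\lesssim\varrho^{4p-10}\lesssim\varrho_0^{2p-10}\lambda^2D^{-\nu}.
\]
As $\rho_j\lesssim D^{n/2-1}$, it follows that
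\[
\|a_2\|_{L^4(\Omega)}^4\lesssim\lambda^2\varrho_0^{2p-10}\sum_j\int_{R_j}D^{-\kappa-1/2}\,dt\lesssim\lambda^2\varrho_0^{2p-\kappa-19/2}\le\lambda^2 .
\]
The last step uses $2p\ge2\kappa+8\ge\kappa+10$.

We have $\dot\xi(0)=(PJ_{\theta^*}h,\ J_{\theta^*}h|_{\partial\Omega})$. Undoing the normalization and using \eqref{eq:pdestab}, we obtain
\[
\|\ddot\xi(\tau)\|_*\lesssim\|h\|\,\|J_{\theta^*}h\|_2\lesssim\|h\|\,\|\dot\xi(0)\|_* .
\]
As at the end of Appendix~\ref{app:cone}, for small $r$ and $\theta=\theta^*+h$ with $\|h\|\le2r$, this gives
\[
\|D\xi_\theta[h]-\xi_\theta\|_*\le\tfrac14\|\xi_\theta\|_*,\qquad \|\dot\xi(0)\|_*\le\tfrac54\|\xi_\theta\|_* .
\]
Apply Lemma~\ref{lem:init} with this $r$. Then
\[
|D\xi_\theta[\theta^*-\theta_G]|\lesssim\|\theta^*-\theta_G\|_{W^{2,\infty}}\lesssim G^{2-s},
\]
which proves (P2) with the new $\eps$.

The proofs of Lemma~\ref{lem:emp}, Theorems~\ref{thm:gd} and~\ref{thm:sgd}, and Corollary~\ref{cor} now apply, with inner products in $\R^2$ in place of products. Finally, for $\theta\in\cB$, inequalities \eqref{eq:prod}, \eqref{eq:Y} and \eqref{eq:pdestab} give
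\[
\|f_\theta-f_{\theta^*}\|_2\lesssim\|J_{\theta^*}h\|_2\lesssim\|\dot\xi(0)\|_*\lesssim\|\xi_\theta\|_* .
\]
This completes the proof of Theorem~\ref{thm:pde}. \qed

\end{document}
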